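# Learning Planning Domains from Non-redundant Plans without State Observations: Tight Complexity and Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain learner explains observed behavior in terms of preconditions and effects. Suppose the behavior is perfectly justified, meaning that no set of its actions is superfluous. For fully observed STRIPS traces, Bachor and Behnke showed that deciding whether an explanation exists is coNP-complete. For unobserved states, only upper bounds were known.

We show that the hardness needs no state observations at all. For a single bare action sequence, the problem is coNP-complete. With a bound on the number of state variables, it is $\Sigma_2^{\mathrm P}$-complete if the bound is unary and NEXP-complete if it is binary. In the worst case, a justifiable plan of length $N$ needs $2^{\Theta(\sqrt N)}$ state variables. Bounding the number of preconditions per action gives a $\Sigma_2^{\mathrm P}$-complete problem even under full observability. All of these results also hold for optimal plans.

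## Introduction

A planner needs a model of the available actions, and writing one by hand is laborious. *Domain learning* tries to recover the model from executions. Often the executed actions are recorded while the states are partly or entirely hidden, and many learning systems are designed for such input (Yang, Wu, and Jiang 2007; Cresswell and Gregory 2011; Gösgens, Jansen, and Geffner 2026).

Executability alone tells the learner little, since a domain without preconditions admits every plan. Bachor and Behnke (2024) therefore assume that the input is non-redundant. They prove that learning from a fully observed, perfectly justified trace is coNP-complete, and that it is $\Sigma_2^{\mathrm P}$-complete if the domain must also satisfy an arbitrary propositional formula. Their reductions use the observed states or the formula to dictate the domain. Bachor, Dekker, and Behnke (2025) remove the states. They classify the weaker notion of well-justification, which is in P for arbitrary domains and NP-complete for domains with polynomially many variables. For perfect justification they obtain membership in coNP and in $\Sigma_2^{\mathrm P}$, respectively. To our knowledge, matching lower bounds have remained open.

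The obstacle is that the learner may now invent any variable with any effects. A reduction must control all such variables through the action sequence alone, and whatever it inserts for this purpose must itself be non-redundant. We give a construction that does both. It yields the following results, for perfect justification and for optimality.

| States observed | Restriction on the domain | Known for perfect justification | This paper |
|---|---|---|---|
| none | none | in coNP | coNP-complete |
| none | at most $K$ variables, $K$ unary | in $\Sigma_2^{\mathrm P}$ | $\Sigma_2^{\mathrm P}$-complete |
| none | at most $K$ variables, $K$ binary | – | NEXP-complete |
| all or none | at most $K$ preconditions per action, $K$ unary | – | $\Sigma_2^{\mathrm P}$-complete |

The first lower bound holds whichever part of the states is revealed, so it contains the coNP-hardness theorem of Bachor and Behnke as a special case. We also determine, up to a constant factor in the exponent, how many variables a learner may have to invent.

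## Problem Definition

We work with grounded STRIPS (Fikes and Nilsson 1971) in the formulation of Bachor and Behnke (2024).

**Definition 1.** A *domain* $\delta$ has a finite set of *variables* and assigns to each action $a$ three sets of variables $\mathrm{pre}(a)$, $\mathrm{del}(a)$, $\mathrm{add}(a)$ with $(\mathrm{pre}(a)\cup\mathrm{del}(a))\cap\mathrm{add}(a)=\emptyset$. We say that $a$ *requires*, *deletes*, and *adds* these variables. A *state* is a set of variables. The action $a$ is applicable in the state $\nu$ if $\mathrm{pre}(a)\subseteq\nu$, and it then leads to $(\nu\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$.

We will specify domains variable by variable, listing the actions that require, delete, and add each one.

### Planning

Initial state and goal are represented by the first and last action of a plan.

**Definition 2.** A *plan* is a nonempty sequence of actions. It is *valid* in $\delta$ if it can be executed from the empty state. Its *trace* in $\delta$ consists of the plan and the states visited. A domain is *consistent* with a trace if it produces that trace.

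We write sequences as words. A *factor* is a contiguous subsequence, and $\mathcal A(w)$ is the set of actions occurring in $w$.

### Plan Justification

The first of the following notions is due to Fink and Yang (1992).

**Definition 3.** Let $\pi$ be valid in $\delta$. It is *perfectly justified* in $\delta$ if no proper subsequence with the same final action is valid. It is *optimal* in $\delta$ if no shorter plan with the same final action is valid.

Optimality implies perfect justification. We only consider domains and competing plans over $\mathcal A(\pi)$, as further actions could only create more counterexamples.

### Domain Learning

**Definition 4.** Let $\mathrm{size}_{\mathrm{pj}}(\pi)$ be the least number of variables of a domain in which $\pi$ is perfectly justified, or $\infty$ if there is no such domain. Define $\mathrm{size}_{\mathrm{opt}}(\pi)$ likewise for optimality. A statement about $\mathrm{size}(\pi)$ is meant for each of the two.

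*Unobserved domain learning* asks whether $\mathrm{size}(\pi)<\infty$. Its *bounded* version asks whether $\mathrm{size}(\pi)\le K$ for a given $K$. Unary $K$ corresponds to the polynomially bounded domains of Bachor, Dekker, and Behnke (2025).

## Preliminary Results

We first describe what the validity of one plan implies about other plans, and derive a most restrictive domain of subexponential size. We then encode formulas in plans so that state variables correspond to clauses. Finally, we show how to make the overhead of this encoding negligible.

### Windows

Let $\triangleright$ be a fictitious action that precedes every plan and deletes every variable.

**Definition 5.** A *window* of $\pi$ is a triple $(c,\mathcal A(u),a)$ such that $c\,u\,a$ is a factor of $\triangleright\pi$, where $c$ and $a$ are actions and $u$ may be empty.

- A variable $x$ *blocks* a triple $(c,S,a)$ if $c$ deletes $x$, no action in $S$ adds $x$, and $a$ requires $x$.
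- The plan $\pi$ *covers* $(c,S,a)$ if it has a window $(c',S',a)$ with $c'\in\{c,\triangleright\}$ and $S'\subseteq S$.

The first part of the next lemma is the classical truth criterion (Chapman 1987) for totally ordered plans.

**Lemma 1.** *A plan is valid in $\delta$ if and only if no variable blocks any of its windows. If $\pi$ is valid in $\delta$, no variable blocks a triple covered by $\pi$.*

*Proof.* Apply the effects while ignoring the preconditions. A variable is false before a given position exactly if an earlier action, possibly $\triangleright$, deletes it and no action in between adds it. This proves the first statement. For the second, a variable that blocks $(c,S,a)$ also blocks $(c',S',a)$ whenever $c'\in\{c,\triangleright\}$ and $S'\subseteq S$. ∎

For example, each window of $\mathtt{ababg}$ is a window of $\mathtt{abababg}$. The latter plan is therefore not perfectly justified in any domain.

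**Lemma 2.** *If $\pi$ does not cover $(c,S,a)$, we can define a variable $x_{c,S,a}$ that blocks $(c,S,a)$ but no window of $\pi$.*

*Proof.* Let the variable be required by $a$, deleted by $c$, and added by all actions outside $S\cup\{c,a\}$. It blocks $(c,S,a)$. Suppose it blocks the window of a factor $c'ua$ of $\triangleright\pi$, and take a shortest such factor. Then $c'\in\{c,\triangleright\}$ and $\mathcal A(u)\subseteq S\cup\{c,a\}$. An occurrence of $c$ or $a$ in $u$ would give a shorter such factor. Hence $\mathcal A(u)\subseteq S$ and $\pi$ covers $(c,S,a)$, a contradiction. ∎

### The Most Restrictive Domain

Under full observability there is a consistent domain that admits as few plans as possible (Stern and Juba 2017; Bachor and Behnke 2024). Without observations, the variables of Lemma 2 together form such a domain, but they range over all sets $S$. We show that far fewer sets suffice.

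**Definition 6.** For $S\subseteq\mathcal A(\pi)$, an *$S$-factor* is a factor of $\pi$ that uses only actions from $S$. Let $S_0$ be the set of actions in the longest prefix of $\pi$ that is an $S$-factor. We call $S$ *cohesive* if any two distinct actions of $S\setminus S_0$ occur together in some $S$-factor.

**Lemma 3.** *A plan of length $N$ has at most $(N+1)^3\exp(\sqrt{8N})$ cohesive sets.*

*Proof.* We encode a cohesive set $S$. First record the length of the prefix that defines $S_0$. If $S=S_0$, we are done. Otherwise record $s=|S\setminus S_0|$ and an action $b\in S\setminus S_0$ with the fewest occurrences in $\pi$. If $b$ occurs $f$ times, then $sf\le N$.

Mark the actions in $S_0\cup\{b\}$. From each occurrence of $b$ in turn, walk once to the left and once to the right. Each walk stops before the first action outside $S$ or at the end of the plan. Mark the actions passed, and record for each walk how many actions it newly marks. By cohesion, the final marked set is $S$. Thus the $2f$ recorded numbers sum to $s-1$.

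The record determines $S$: repeat the walks, ending each as soon as it has marked the recorded number of new actions. With $p=s-1$ and $q=2f-1$, the number of possible sequences of numbers is

$$\binom{p+q}{p}=\sum_i\binom pi\binom qi\le\sum_i\frac{(pq)^i}{(i!)^2}\le\Big(\sum_i\frac{(\sqrt{pq})^{i}}{i!}\Big)^2=\exp(2\sqrt{pq})\le\exp(\sqrt{8N}).$$

There are $N+1$ prefix lengths and at most $N$ choices for each of $s$ and $b$. The total is at most $(N+1)(1+N^2\exp(\sqrt{8N}))$. ∎

**Lemma 4.** *For each plan $\pi$ of length $N$ there is a domain $\delta_\pi$ with at most $(N+1)^5\exp(\sqrt{8N})$ variables such that the following are equivalent for every plan $\pi'$ over $\mathcal A(\pi)$.*

(i) *$\pi'$ is valid in $\delta_\pi$.*

(ii) *$\pi$ covers every window of $\pi'$.*

(iii) *$\pi'$ is valid in every domain in which $\pi$ is valid.*

*Proof.* Let $\delta_\pi$ consist of the variables $x_{c,S,a}$ for all uncovered triples with cohesive $S$. Lemma 3 gives the size bound. By Lemmata 1 and 2, $\pi$ is valid in $\delta_\pi$, so (iii) implies (i). By Lemma 1, (ii) implies (iii).

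Now suppose (ii) fails. Take a shortest factor $cua$ of $\triangleright\pi'$ whose window is uncovered, and let $S=\mathcal A(u)$. Consider distinct $b,b'\in S\setminus S_0$. After possibly swapping them, $u$ has a factor $bu'b'$. By minimality its window is covered, so $\pi$ has a window $(c',S',b')$ with $S'\subseteq S$ and $c'\in\{b,\triangleright\}$. The case $c'=\triangleright$ would put $b'$ in $S_0$. Hence $b$ and $b'$ share an $S$-factor, and $S$ is cohesive. Therefore $\delta_\pi$ contains $x_{c,S,a}$, and (i) fails. ∎

In particular, if $\pi$ is perfectly justified (optimal) in some domain, then it is so in $\delta_\pi$.

### Encoding a Formula in a Plan

We encode conjunctions $\Phi=D_1\wedge\dots\wedge D_m$ over propositional variables $y_1,\dots,y_n$, with $m,n\ge1$. Each $D_k$ is a nonempty disjunction of *terms*. A term is a nonempty conjunction of literals over distinct variables. Let $\|\Phi\|$ be the number of literal occurrences.

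**Definition 7.** A *clause of $D_k$* is a disjunction obtained by choosing one literal from each term of $D_k$. Let $\mathrm{Cl}(\Phi)$ be the set of pairs $(k,C)$ where $C$ is a clause of $D_k$. Let $\mu(\Phi)$ be the least size of a set $\Gamma\subseteq\mathrm{Cl}(\Phi)$ whose clauses are jointly unsatisfiable, or $\infty$ if there is none.

An ordinary clause, viewed as a disjunction of one-literal terms, is its own only clause. In general, $\mathrm{Cl}(\Phi)$ can be exponentially large. We will construct a short plan $\pi_\Phi$ for which $\mathrm{size}(\pi_\Phi)$ is close to $\mu(\Phi)$.

**The core.** The set $\Sigma$ of *core actions* consists of $\mathtt r,\mathtt e,\mathtt t,\mathtt d_1,\dots,\mathtt d_m$ and the actions $\mathtt y_j,\bar{\mathtt y}_j$, which we identify with the literals $y_j,\neg y_j$. Let

$$Y=\mathtt y_1\cdots\mathtt y_n\;\mathtt r\;\bar{\mathtt y}_1\cdots\bar{\mathtt y}_n,\qquad B=Y\;\mathtt e\;\mathtt d_1\cdots\mathtt d_m\;Y\;\mathtt t\;Y .$$

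Let $\mathtt g$ be a further action, the goal. For $\Gamma\subseteq\mathrm{Cl}(\Phi)$, the *core variables* are as follows.

| Variable | Required by | Deleted by | Added by |
|---|---|---|---|
| $\mathit{free}_j$ | $\mathtt y_j,\bar{\mathtt y}_j$ | $\mathtt y_j,\bar{\mathtt y}_j$ | $\mathtt r,\mathtt e,\mathtt t$ |
| $\mathit{pos}_j$ | $\mathtt r$ | $\mathtt e,\mathtt t$ | $\mathtt y_j$ |
| $\mathit{neg}_j$ | $\mathtt e,\mathtt t,\mathtt g$ | $\mathtt r$ | $\bar{\mathtt y}_j$ |
| $\mathit{reset}$ | $\mathtt e,\mathtt g$ | $\mathtt t$ | $\mathtt r$ |
| $\mathit{phase}_1$ | $\mathtt e$ | $\mathtt e$ | – |
| $\mathit{phase}_2$ | $\mathtt t,\mathtt d_1,\dots,\mathtt d_m$ | $\mathtt t$ | $\mathtt e$ |
| $\mathit{phase}_3$ | $\mathtt g$ | – | $\mathtt t$ |
| $\mathit{done}_k$ | $\mathtt t$ | – | $\mathtt d_k$ |
| $v_{k,C}$ for $(k,C)\in\Gamma$ | $\mathtt t$ | $\mathtt d_k$ | the literals of $C$ |

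Let $\nu^*=\{\mathit{free}_1,\dots,\mathit{free}_n,\mathit{phase}_1\}$. Using $\mathtt r$ forces all literal actions, while omitting it requires a satisfying assignment. This device comes from the reduction of Fink and Yang (1992), as adapted by Bachor and Behnke (2024).

**Lemma 5.** *The sequence $B\mathtt g$ is executable from $\nu^*$. If $\Gamma$ is unsatisfiable, $w\in\Sigma^*$, and $w\mathtt g$ is executable from $\nu^*$, then $|w|\ge|B|$.*

*Proof.* The word $Y$ is executable whenever all $\mathit{free}_j$ hold, which is the case in $\nu^*$, after $\mathtt e\,\mathtt d_1\cdots\mathtt d_m$, and after $\mathtt t$. It leaves $\mathit{reset}$, all $\mathit{neg}_j$, and all $v_{k,C}$ true. The order of $\mathtt e$, the $\mathtt d_k$, $\mathtt t$, and $\mathtt g$ satisfies the *phase* and *done* preconditions.

For the second statement, the phase variables force $w=w_1\mathtt e\,w_2\mathtt t\,w_3$, with no other occurrence of $\mathtt e$ or $\mathtt t$. Every $\mathtt d_k$ occurs in $w_2$, because of $\mathit{done}_k$ and $\mathit{phase}_2$. Both $w_1$ and $w_3$ contain $\mathtt r$, because of $\mathit{reset}$.

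Suppose $w_2$ does not contain $\mathtt r$. Then nothing in $w_2$ adds $\mathit{free}_j$, so $w_2$ contains no complementary literals. For each $(k,C)\in\Gamma$, the variable $v_{k,C}$ is deleted in $w_2$ and required by $\mathtt t$, so $w_2$ contains a literal of $C$. Thus $\Gamma$ is satisfiable, a contradiction.

Each $w_i$ therefore contains $\mathtt r$. It contains every $\mathtt y_j$, since $\mathit{pos}_j$ is false at its start. It contains every $\bar{\mathtt y}_j$, since $\mathtt r$ deletes $\mathit{neg}_j$ and the action following $w_i$ requires it. Hence $|w|\ge3(2n+1)+m+2=|B|$. ∎

**The samples.** The learner is not obliged to use our variables. To exclude other choices, we place short executions before $B$, separated by fresh actions. Bachor and Behnke (2024) use auxiliary executions of this kind to exhibit effects in observed states. Ours serve to cover windows.

Call the following pairs of core actions *critical*:

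- $(\ell,\ell')$ with $\ell,\ell'\in\{\mathtt y_j,\bar{\mathtt y}_j\}$ for some $j$;
- $(\mathtt r,\mathtt e)$, $(\mathtt r,\mathtt t)$, $(\mathtt e,\mathtt r)$, $(\mathtt t,\mathtt r)$;
- $(\mathtt e,\mathtt e)$, $(\mathtt t,\mathtt t)$, $(\mathtt t,\mathtt e)$, and all $(\mathtt t,\mathtt d_k)$;
- all $(\mathtt d_k,\mathtt t)$.

By the table, these include all pairs $(c,a)\in\Sigma^2$ in which $c$ deletes a core precondition of $a$. The *samples* $W_1,\dots,W_M$ are the following words.

1. $c\,a$, for each non-critical pair $(c,a)\in\Sigma^2$ with $c\ne a$.
2. $\ell\,b\,\ell'$, for each $j$, all $\ell,\ell'\in\{\mathtt y_j,\bar{\mathtt y}_j\}$, and each $b\in\{\mathtt r,\mathtt e,\mathtt t\}$.
3. $\mathtt d_k\,T\,\mathtt t$, for each $k$ and each term $T$ of $D_k$, with its literals listed in a fixed order.

Every sample is executable from the state in which all core variables are true. For type 1 this holds because the pair is non-critical. In type 2, $\ell$ deletes only $\mathit{free}_j$, and $b$ restores it. In type 3, the literals consume distinct variables $\mathit{free}_j$, and they restore every $v_{k,C}$ because $C$ contains a literal of $T$.

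With fresh *separators* $\mathtt s_0,\dots,\mathtt s_M$, let

$$\pi_\Phi=\mathtt s_0\,W_1\,\mathtt s_1\,W_2\cdots W_M\,\mathtt s_M\,B\,\mathtt g .$$

This plan does not depend on $\Gamma$ and is computable in polynomial time. Its length is $O((n+m)^2+\|\Phi\|)$ and at least $m$.

**Lemma 6.** *Given $\Phi$ and $\Gamma\subseteq\mathrm{Cl}(\Phi)$, we can construct in polynomial time a domain $\delta_\Gamma$ with at most $|\Gamma|+|\pi_\Phi|$ variables in which $\pi_\Phi$ is valid. If $\Gamma$ is unsatisfiable, $\pi_\Phi$ is optimal in $\delta_\Gamma$.*

*Proof.* Start with the core variables. The separators $\mathtt s_0,\dots,\mathtt s_{M-1}$ add all of them. The separator $\mathtt s_M$ adds those in $\nu^*$ and deletes the rest.

For $0\le i\le M$, introduce a variable $z_i$ that is added by $\mathtt s_i$ and deleted by all other separators. It is required by $\mathtt s_{i+1}$ if $i<M$, and by $\mathtt g$ if $i=M$.

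In each sample $W_i=c_1\cdots c_q$ we have $q\ge2$, the actions $c_1,\dots,c_{q-1}$ are distinct, and $c_q\ne c_{q-1}$. Introduce $q$ variables for this sample.

| Variable | Required by | Deleted by | Added by |
|---|---|---|---|
| $o_{i,h}$ for $1\le h\le q-2$ | $c_{h+1}$ | $\mathtt s_{i-1}$ | $c_h$ and all separators except $\mathtt s_{i-1}$ |
| $o_{i,q-1}$ | $\mathtt s_i$ | $\mathtt s_{i-1}$ | $c_{q-1}$ |
| $o_{i,q}$ | $\mathtt s_i$ | $c_{q-1}$ | $c_q$ |

No action adds a variable that it requires or deletes, so this is a domain. Besides the $v_{k,C}$, it has $(3n+m+4)+(M+1)+\sum_i|W_i|\le|\pi_\Phi|$ variables.

*Claim: $\pi_\Phi$ is valid.* The core preconditions hold by Lemma 5 and the executability of the samples. The preconditions $z_i$, $o_{i,q-1}$, and $o_{i,q}$ hold by construction. Let $h\le q-2$. Before any core action outside $W_i$, the variable $o_{i,h}$ is true, since the latest separator added it and no core action deletes it. Inside $W_i$, the first occurrence of $c_{h+1}$ comes after $c_h$.

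*Claim: If $\Gamma$ is unsatisfiable, $\pi_\Phi$ is optimal.* Take a valid plan ending in $\mathtt g$ and cut it off after its first $\mathtt g$. Because of the $z_i$, its last separator is $\mathtt s_M$, and the last separator before any occurrence of $\mathtt s_i$ with $i\ge1$ is $\mathtt s_{i-1}$. The plan thus has a suffix

$$\mathtt s_0\,w_1\,\mathtt s_1\cdots w_M\,\mathtt s_M\,w\,\mathtt g\qquad\text{with } w_1,\dots,w_M,w\in\Sigma^* .$$

Let $W_i=c_1\cdots c_q$. By $o_{i,q-1}$, the word $w_i$ contains $c_{q-1}$. By $o_{i,q}$, it contains $c_q$ after the last $c_{q-1}$. By $o_{i,h}$ for $h\le q-2$, each $c_{h+1}$ in $w_i$ is preceded by a $c_h$ in $w_i$. So $W_i$ is a subsequence of $w_i$. Moreover $|w|\ge|B|$ by Lemma 5. The plan is therefore at least as long as $\pi_\Phi$. ∎

**The counterexamples.** For a truth assignment $\alpha$, let $L_\alpha$ be its set of true literals, and let $Y_\alpha$ be the subsequence of $Y$ consisting of them. Replacing the *middle* copy of $Y$ by $Y_\alpha$ turns $B$ into a word $B_\alpha$ and $\pi_\Phi$ into a plan $\pi_\alpha$. This is a proper subsequence of $\pi_\Phi$ that ends in $\mathtt g$.

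**Lemma 7.** *Every window of $\pi_\alpha$ is covered by $\pi_\Phi$ or has the form $(\mathtt d_k,S,\mathtt t)$ with $L_\alpha\subseteq S$.*

*Proof.* Let $cua$ be a factor of $\triangleright\pi_\alpha$ and let $S=\mathcal A(u)$.

Suppose first that the factor is not contained in $B_\alpha$. Compare it with the factor of $\triangleright\pi_\Phi$ between the same two occurrences. If no removed position lies between them, the factors are equal. Otherwise $u$ contains the entire first or the entire last copy of $Y$, so $S$ already contains every removed action. In both cases $(c,S,a)$ is a window of $\pi_\Phi$.

Now let the factor lie within $B_\alpha$. If $c\ne a$ and $(c,a)$ is non-critical, a sample of type 1 covers the window. The actions $\mathtt e,\mathtt d_1,\dots,\mathtt d_m,\mathtt t$ occur in $B_\alpha$ once each and in this order, so only the following cases remain.

- **$c,a\in\{\mathtt y_j,\bar{\mathtt y}_j\}$.** Since $Y_\alpha$ contains just one of these literals, $u$ contains $\mathtt r$, $\mathtt e$, or $\mathtt t$. A sample of type 2 covers the window.
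- **$c=\mathtt r$ and $a\in\{\mathtt e,\mathtt t\}$.** Here $c$ lies in the first copy of $Y$, so $S$ contains all $\bar{\mathtt y}_j$. The factor $\mathtt r\,\bar{\mathtt y}_1\cdots\bar{\mathtt y}_n\,a$ of $B$ covers the window.
- **$a=\mathtt r$ and $c\in\{\mathtt t,\mathtt e,\mathtt r\}$.** Here $a$ lies in the last copy of $Y$, so $S$ contains all $\mathtt y_j$. If $c=\mathtt t$, then $cua$ is a factor of $B$. Otherwise $u$ includes everything after $c$ up to $\mathtt d_m$, and the factor of $B$ from $c$ to the middle $\mathtt r$ covers the window.
- **$c=\mathtt d_k$ and $a=\mathtt t$.** Then $u$ contains $Y_\alpha$, so $L_\alpha\subseteq S$. ∎

Consequently, a variable can invalidate a plan $\pi_\alpha$ only by testing a clause.

**Lemma 8.** *If $\pi_\Phi$ is perfectly justified in a domain $\delta$, then $\mathtt t$ has at least $\mu(\Phi)$ preconditions in $\delta$. Hence*

$$\mu(\Phi)\le\mathrm{size}_{\mathrm{pj}}(\pi_\Phi)\le\mathrm{size}_{\mathrm{opt}}(\pi_\Phi)\le\mu(\Phi)+|\pi_\Phi| .$$

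*Proof.* Let $X$ be the set of preconditions of $\mathtt t$ that are deleted by some $\mathtt d_k$. For each $x\in X$, fix one such index $k(x)$. The variable $x$ does not block the window of any sample $\mathtt d_{k(x)}\,T\,\mathtt t$. So each term $T$ of $D_{k(x)}$ contains a literal that adds $x$. Choosing one per term gives a clause $C_x$ of $D_{k(x)}$, all of whose literals add $x$.

Let $\alpha$ be any assignment. The plan $\pi_\alpha$ is invalid in $\delta$. By Lemmata 1 and 7, some variable $x$ blocks a window $(\mathtt d_k,S,\mathtt t)$ with $L_\alpha\subseteq S$. Then $x\in X$ and no literal of $L_\alpha$ adds $x$, so $\alpha$ falsifies $C_x$.

Thus $\{(k(x),C_x)\mid x\in X\}$ is unsatisfiable, and $|X|\ge\mu(\Phi)$. The last inequality follows from Lemma 6. ∎

### Formula Amplification

For CNF formulas $\varphi_1,\dots,\varphi_s$ of total size $L$, let $\kappa$ be the least number of them whose conjunction is unsatisfiable, or $\infty$. Up to negation, computing $\kappa$ is the *Succinct Set Cover* problem of Umans (1999).

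**Lemma 9.** *Given $\varphi_1,\dots,\varphi_s$ and $\lambda\ge1$ in unary, we can construct in polynomial time a formula $\Phi$ such that $N=|\pi_\Phi|=O((L+\lambda)^2)$, $|\mathrm{Cl}(\Phi)|\le2^\lambda N$, and*

$$2^\lambda\kappa\le\mu(\Phi)\le2^\lambda\kappa+N .$$

*Proof.* Take fresh variables $\xi_1,\dots,\xi_s$ and $p_j,p'_j$ for $1\le j\le\lambda$. The conjuncts of $\Phi$ are

- $E_i=\xi_i\vee\bigvee_j(p_j\wedge p'_j)$, for each $i$;
- the ordinary clause $\neg\xi_i\vee C$, for each $i$ and each clause $C$ of $\varphi_i$;
- the ordinary clause $\neg p_j\vee\neg p'_j$, for each $j$.

There are $O(L+\lambda)$ variables and conjuncts, and $\|\Phi\|=O(L\lambda)$. This gives the bound on $N$. The clauses of $E_i$ are $\xi_i\vee\bigvee R$, where $R$ ranges over the $2^\lambda$ sets containing exactly one of $p_j,p'_j$ for each $j$. This gives the bound on $|\mathrm{Cl}(\Phi)|$.

Suppose $\bigwedge_{i\in J}\varphi_i$ is unsatisfiable. Take all ordinary clauses, of which there are at most $N$, and all clauses of the $E_i$ with $i\in J$. Together they imply $\xi_i$, and hence $\varphi_i$, for each $i\in J$. So $\mu(\Phi)\le2^\lambda|J|+N$.

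Conversely, let $\Gamma\subseteq\mathrm{Cl}(\Phi)$ be unsatisfiable. For each $R$, let $J_R$ be the set of those $i$ for which $\Gamma$ contains the clause $\xi_i\vee\bigvee R$. Suppose $\bigwedge_{i\in J_R}\varphi_i$ has a model. Extend it by making $\xi_i$ true exactly for $i\in J_R$, making the variables in $R$ false, and making the other $p_j,p'_j$ true. This satisfies the ordinary clauses, all clauses $\xi_i\vee\bigvee R'$ with $R'\ne R$, and all clauses $\xi_i\vee\bigvee R$ in $\Gamma$. That is a contradiction. Hence $|J_R|\ge\kappa$ for every $R$, and $|\Gamma|\ge2^\lambda\kappa$. ∎

## Computational Complexity

We now apply the encoding, first to arbitrary domains and then to domains of bounded size.

**Theorem 1.** *Deciding whether a given plan is perfectly justified (optimal) in some domain is coNP-complete. Moreover, from a CNF formula $\varphi$ we can compute in polynomial time a domain $\delta$ and a plan $\pi$ valid in $\delta$ such that:*

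(i) *if $\varphi$ is unsatisfiable, then $\pi$ is optimal in $\delta$;*

(ii) *if $\varphi$ is satisfiable, then some proper subsequence of $\pi$ with the same final action is valid in every domain in which $\pi$ is valid.*

*Proof.* Membership: By Lemma 4, the answer is negative exactly if some proper subsequence (shorter plan) with the same final action has all its windows covered by the given plan. This certificate can be checked in polynomial time. For perfect justification, membership is due to Bachor, Dekker, and Behnke (2025).

Hardness: We may assume that $\varphi$ is nonempty and has no empty clause. Let $\Phi=\varphi$, so that $\mathrm{Cl}(\Phi)$ just lists the clauses of $\varphi$. Let $\pi=\pi_\Phi$ and $\delta=\delta_{\mathrm{Cl}(\Phi)}$. Lemma 6 gives (i).

If $\alpha$ satisfies $\varphi$, each $D_k$ has a term $T$ contained in $L_\alpha$. The sample $\mathtt d_k\,T\,\mathtt t$ then covers every triple $(\mathtt d_k,S,\mathtt t)$ with $L_\alpha\subseteq S$. By Lemma 7, all windows of $\pi_\alpha$ are covered, and Lemma 4 gives (ii). ∎

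We may reveal any part of the trace of $\pi$ in $\delta$ to the learner without changing the answer. In case (i), $\delta$ agrees with whatever is revealed. In case (ii), no domain works at all. So hardness holds at every level of observability, and revealing everything recovers the lower bound in Theorem 2 of Bachor and Behnke (2024).

Although the existence of a suitable domain is a coNP question, the domain itself may have to be very large.

**Theorem 2.** *The largest finite value of $\mathrm{size}(\pi)$ over all plans of length at most $N$ is $2^{\Theta(\sqrt N)}$.*

*Proof.* The upper bound is given by the domain $\delta_\pi$ of Lemma 4. For the lower bound, apply Lemma 9 to the single formula $y\wedge\neg y$, for which $\kappa=1$. For every $\lambda$ we obtain a plan $\pi$ of length $O(\lambda^2)$ with $2^\lambda\le\mathrm{size}(\pi)<\infty$, by Lemma 8. ∎

### Domain Learning with a Size Bound

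For the approximation statement below, and only there, we use the following result: for every $\varepsilon>0$, it is $\Sigma_2^{\mathrm P}$-hard to approximate the Succinct Set Cover optimum $\kappa$ within a factor $L^{1-\varepsilon}$, where $L$ is the instance size (Umans 1999; Ta-Shma, Umans, and Zuckerman 2007).

**Theorem 3.** *Given a plan $\pi$ and a number $K$ in unary, deciding whether $\mathrm{size}(\pi)\le K$ is $\Sigma_2^{\mathrm P}$-complete. For every $0<\varepsilon<1/2$, approximating $\mathrm{size}(\pi)$ within a factor $|\pi|^{1/2-\varepsilon}$ is $\Sigma_2^{\mathrm P}$-hard.*

*Proof.* Membership: Guess a domain with at most $K$ variables, check that $\pi$ is valid, and check universally that no competing plan is valid. For perfect justification, this bound is again due to Bachor, Dekker, and Behnke (2025).

Hardness: Deciding whether $\kappa\le K_0$, for a given $K_0\le s$, is $\Sigma_2^{\mathrm P}$-hard (Umans 1999). We include a short argument. It is $\Sigma_2^{\mathrm P}$-hard to decide whether some assignment to $x_1,\dots,x_h$ makes a CNF formula $\varphi(\bar x,\bar y)$ unsatisfiable (Stockmeyer 1976). With fresh variables $a_i,a'_i,b_i$, obtain $\varphi_0$ from $\varphi$ in three steps:

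1. Replace each literal $x_i$ by $\neg a'_i$ and each literal $\neg x_i$ by $\neg a_i$.
2. Append $\neg b_1\vee\dots\vee\neg b_h$ to each clause.
3. Add the clauses $\neg a_i\vee b_i$ and $\neg a'_i\vee b_i$ for each $i$.

Consider the family consisting of $\varphi_0$ and the $2h$ unit formulas $a_i,a'_i$. An unsatisfiable subfamily must contain $\varphi_0$. For each $i$ it must also contain $a_i$ or $a'_i$, since otherwise we can make $a_i,a'_i,b_i$ false and all other fresh variables true. Choosing exactly one unit for each $i$ describes an assignment $\chi$, where $x_i$ is true if $a_i$ is chosen. The chosen units force all $b_i$. The variables of the unchosen units occur only negatively and may be made false. What remains is $\varphi[\chi]$. Hence $\kappa\le h+1$ exactly if some $\varphi[\chi]$ is unsatisfiable.

Now take any instance of $\kappa\le K_0$, and apply Lemma 9 with the least $\lambda$ for which $2^\lambda>2N$. Since $N=O((L+\lambda)^2)$, we have $\lambda=O(\log L)$ and $N=O(L^2)$. For finite $\kappa$, Lemmata 8 and 9 give

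$$2^\lambda\kappa\le\mu(\Phi)\le\mathrm{size}(\pi_\Phi)\le\mu(\Phi)+N<2^\lambda(\kappa+1).\tag{1}$$

For $\kappa=\infty$, all these quantities are infinite. So $\kappa\le K_0$ if and only if $\mathrm{size}(\pi_\Phi)\le K$, where $K=2^\lambda(K_0+1)-1$ is polynomial in $L$.

Finally, (1) shows that $\mathrm{size}(\pi_\Phi)/2^\lambda$ lies between $\kappa$ and $2\kappa$. An approximation within $N^{1/2-\varepsilon}$ therefore approximates $\kappa$ within $O(L^{1-2\varepsilon})$, which is below $L^{1-\varepsilon}$ for large $L$. ∎

Bachor and Behnke (2024) reach $\Sigma_2^{\mathrm P}$ under full observability by allowing arbitrary propositional constraints, and they name limits on the number of preconditions as a direction for further work. One such limit already has the same effect.

**Theorem 4.** *Given a fully observed trace and a number $K$ in unary, it is $\Sigma_2^{\mathrm P}$-complete to decide whether its plan is perfectly justified (optimal) in a consistent domain with at most $K$ preconditions per action. The same holds if only the plan is given.*

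*Proof.* Membership: Variables that are neither observed nor required can be dropped. Polynomially many remain, so we can guess and check as in Theorem 3.

Hardness: Take $\Phi$ and $K$ from the proof of Theorem 3. As $|\mathrm{Cl}(\Phi)|\le2^\lambda N$ is polynomial, we can compute the trace $\tau$ of $\pi_\Phi$ in $\delta_{\mathrm{Cl}(\Phi)}$.

If $\kappa>K_0$, then $\mu(\Phi)>K$. By Lemma 8, $\mathtt t$ has more than $K$ preconditions in every domain in which $\pi_\Phi$ is perfectly justified.

If $\kappa\le K_0$, then by (1) there is an unsatisfiable $\Gamma$ with $|\Gamma|+N\le K$. In $\delta_{\mathrm{Cl}(\Phi)}$, remove from $\mathrm{pre}(\mathtt t)$ all $v_{k,C}$ with $(k,C)\notin\Gamma$. The effects are unchanged, so the resulting domain is consistent with $\tau$. It differs from $\delta_\Gamma$ only by variables that no action requires. By Lemma 6, $\pi_\Phi$ is optimal in it and every action has at most $K$ preconditions.

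Neither case depends on whether the states of $\tau$ are supplied. ∎

By Theorem 2, bounds that are too large to write in unary are meaningful. They make the problem provably intractable.

**Theorem 5.** *Given a plan $\pi$ and a number $K$ in binary, deciding whether $\mathrm{size}(\pi)\le K$ is NEXP-complete.*

*Proof.* Membership: By Lemma 4, it suffices to guess a domain with at most $\min\{K,(N+1)^5\exp(\sqrt{8N})\}$ variables, where $N=|\pi|$. We then test $\pi$ and all competing plans in exponential time.

Hardness: Let a simple graph on $\{0,1\}^b$ be given by a circuit for its adjacency relation. Deciding whether it has a clique of a size given in binary is NEXP-complete (Papadimitriou and Yannakakis 1986). By complementing the graph, so is deciding whether the vertex cover number $\mathrm{vc}(G)$ of such a graph $G$ is at most a given $K_0$. We express vertex cover as a problem of covering assignments by subcubes, in the spirit of hardness proofs for DNF minimization (Allender et al. 2005).

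For a tuple of positions $I\in\{1,\dots,b\}^4$, let $u_I\in\{0,1\}^4$ list the bits of the vertex $u$ at these positions. Introduce a propositional variable $w_{I,\sigma}$ for each $I$ and each $\sigma\in\{0,1\}^4$. Using further variables for two vertices $u,v$ and for circuit gates, construct a polynomial-size CNF formula $\psi$ stating that

- $\{u,v\}$ is an edge of $G$, and
- each $w_{I,\sigma}$ is true exactly if $\sigma\in\{u_I,v_I\}$.

Every model of $\psi$ describes an edge, and every edge is described by a model. Let

$$\Phi_G=\psi\wedge D,\qquad D=\bigvee_I\bigwedge_\sigma\neg w_{I,\sigma},\qquad N=|\pi_{\Phi_G}| .$$

A clause of $D$ has the form $\bigvee_I\neg w_{I,\sigma(I)}$, with one pattern $\sigma(I)$ chosen for each $I$. A model describing $\{u,v\}$ falsifies it exactly if $\sigma(I)\in\{u_I,v_I\}$ for all $I$. In this case we say that the clause *hits* the edge.

*Claim: If a clause of $D$ hits some edge, then all edges it hits share a vertex.* Let it hit $\{u,v\}$. If the claim fails, it also hits an edge $e'$ not containing $u$ and an edge $e''$ not containing $v$. Choose $I$ so that two of its positions distinguish $u$ from the two ends of $e'$, and the other two distinguish $v$ from the two ends of $e''$. If $\sigma(I)=u_I$, the clause does not hit $e'$. If $\sigma(I)=v_I$, it does not hit $e''$. Both cases are contradictory.

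*Claim: $\mathrm{vc}(G)\le\mu(\Phi_G)\le\mathrm{vc}(G)+N$.* An unsatisfiable $\Gamma\subseteq\mathrm{Cl}(\Phi_G)$ must contain, for every edge, a clause of $D$ that hits it. By the previous claim, one vertex per clause then suffices for a vertex cover. Conversely, the clause with $\sigma(I)=u_I$ for all $I$ hits every edge at $u$. Taking these clauses for the vertices of a cover, together with the at most $N$ clauses of $\psi$, gives an unsatisfiable set.

Given an instance $(G_0,K_0)$, let $G$ consist of $2^\lambda$ disjoint copies of $G_0$, which takes $\lambda$ additional bits per vertex. Then $N$ is polynomial in $\lambda$ and the instance size, so we can find $\lambda$ with $2^\lambda>2N$ in polynomial time. By Lemma 8 and the last claim,

$$2^\lambda\,\mathrm{vc}(G_0)\le\mathrm{size}(\pi_{\Phi_G})\le2^\lambda\,\mathrm{vc}(G_0)+2N<2^\lambda(\mathrm{vc}(G_0)+1).$$

Hence $\mathrm{vc}(G_0)\le K_0$ if and only if $\mathrm{size}(\pi_{\Phi_G})\le2^\lambda(K_0+1)-1$. ∎

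## Conclusion

A single action sequence can constrain a learner so tightly that the variables it invents must spell out an unsatisfiable set of clauses. As a result, learning from a perfectly justified or optimal plan is coNP-complete without any state observations. It becomes $\Sigma_2^{\mathrm P}$-complete under a unary bound on the variables or preconditions, and NEXP-complete under a binary bound on the variables. Whenever a plan of length $N$ can be justified at all, $2^{O(\sqrt N)}$ variables suffice, and some plans need $2^{\Omega(\sqrt N)}$.

We have not determined the constant in this exponent, nor whether the approximation threshold $N^{1/2-\varepsilon}$ is best possible. Our analysis also relies on effects being unconditional and on each ground action having its own description. Conditional effects and parametrized actions would each need a replacement for the window criterion.
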